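\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}
\def\Risk{\mathcal{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\id{\operatorname{id}}
\def\Lip{\operatorname{Lip}}
\def\dist{\operatorname{dist}}
\def\saw{\operatorname{saw}}

\begin{document}

\title[The price of constant weights]{The price of constant weights:\\ sharp risk bounds for deep ResNets and Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We determine how well a ResNet whose layers share one residual block, and the autonomous Neural ODE which is its deep limit, can fit a Lipschitz map of the unit cube in $\R^d$. The block may have any width, and its size and Lipschitz constant are bounded by $\Lambda$. For $d\geq3$ the optimal quadratic risk is, in the worst case, of exact order $\Lambda^{-(d+1)}$ at every depth $C\Lambda\leq N\leq\infty$. In the plane the answer depends on the depth. The exact order is $\Lambda^{-3}$ for $C\Lambda\leq N\leq\exp(\Lambda^{1-\kappa})$, for any fixed $\kappa\in(0,1)$, while for the Neural ODE it is $\Lambda^{-1}$ up to logarithms. Thus in the plane the deep limit is polynomially worse than finite networks, and it is reached only at nearly exponential depth. With time-dependent weights, or with one augmented dimension, the risk is exponentially small in $\Lambda$.
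\end{abstract}

\maketitle

\section{Introduction}

\subsection*{ResNets with constant weights}
A ResNet \cite{He} with $N$ layers, all using the same residual block $f:\R^d\to\R^d$, computes
\begin{equation}\label{resnet}
x_{i+1}=x_i+\frac1N f(x_i),\qquad i=0,\ldots,N-1.
\end{equation}
This is the Euler scheme for the autonomous Neural ODE \cite{CRBD}
\begin{equation}\label{node}
\dot x(t)=f(x(t)),\qquad t\in[0,1].
\end{equation}
Avelin and Nystr\"om \cite{AN} proved that the passage from \eqref{resnet} to \eqref{node} is compatible with training. If the weights are truncated to a ball, then the expected risk along a continuous-time stochastic gradient descent converges at rate $1/N$, with a constant that depends on the truncation.

\subsection*{The optimal risk and the role of depth}
A convergence theorem does not say whether the limit is a good model, or whether it is as good as the networks that approximate it. The experiments in \cite[Section 7]{AN} suggest that this is delicate. On a planar data set the risk increased with the depth, while after embedding the data in $\R^3$ the depth had no visible effect. The authors asked why depth helps in some problems and hurts in others.

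We study the smallest risk that \eqref{resnet} and \eqref{node} can attain. Truncating the weights bounds the size and the Lipschitz constant of $f$ by some number $\Lambda$, and we impose no other restriction. Our question is how the optimal risk depends on $\Lambda$, $N$ and $d$. For the quadratic risk and the worst Lipschitz target we find the following orders of magnitude, where $\kappa\in(0,1)$ is arbitrary.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
 & d=2 & d\geq3\\ \hline
N\leq\Lambda/C & 0 & 0\\
C\Lambda\leq N\leq\exp(\Lambda^{1-\kappa}) & \Lambda^{-3} & \Lambda^{-(d+1)}\\
e^{2\Lambda}\leq N\leq\infty & \Lambda^{-1}\ \text{(up to logarithms)} & \Lambda^{-(d+1)}
\end{array}
\]

\subsection*{Novelty and significance}
The best known limitation of Neural ODEs is that they are homeomorphisms \cite{DDW}. Quantitative consequences of topological restrictions for narrow ResNets are given in \cite{KKW}. These restrictions also apply to time-dependent weights. With such weights, flows are nevertheless universal in $L^p$ for $d\geq2$ \cite{LLS,RZ}, and rates of approximation are studied in \cite{CLLS}. The deep limit of training in that setting is treated in \cite{MWSB}.

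Less is known about constant weights. Autonomous flows generate few diffeomorphisms \cite{Palis}, and they form a small set in the uniform topology \cite{RK}. On the other hand, they interpolate finite data sets when $d\geq2$ \cite{AHZ,LLZ}. Iterates of a single block are very expressive if the state is augmented and the Lipschitz constant is not controlled \cite{ZLZ}. As far as we know, no sharp rate in terms of $\Lambda$ was available for \eqref{resnet} or \eqref{node}, and no dependence of such a rate on the depth had been identified.

The table is not explained by invertibility. Time-dependent flows are homeomorphisms, and yet their risk is exponentially small in $\Lambda$. All networks in the last two rows are homeomorphisms too. There are two other mechanisms.

First, a network with constant weights commutes with its own layers. If the target is expanding, this forces $f$ to be small on most of the data. The data must still travel a distance of order one, so $f$ has to be fast in some tube of width $1/\Lambda$. This tube costs $\Lambda^{-(d+1)}$. Most of the paper is spent proving that nothing more is lost: all the data, including the data that start inside the tubes, can be routed through a hierarchy of tubes by one stationary vector field.

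Second, the orbits of a planar flow cannot cross. Orbits of a finite ResNet can exchange places, because the position of a point modulo the step length acts as a hidden extra coordinate. Using this coordinate costs only $\log N$, which is why the planar obstruction appears so late.

Several ingredients have classical sources. The commutation argument is a quantitative form of the centralizer obstruction to embedding a map in a flow, and it uses the operator in Mather's characterization of Anosov maps \cite{Mather}. The planar lower bound follows Leighton's method of comparing crossings with bisections \cite{Leighton}. Collapsing small cubes and then moving finitely many points is the strategy of \cite{LLS,RZ}, and storing information in low-order digits is familiar from bit extraction \cite{BMM}. The hierarchy of tubes is inspired by branched transport \cite{BCM}. Our extremal target is the tent map, used for depth separation in \cite{Tel}.

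\subsection*{Overview of the paper}
Section \ref{sec:main} contains the statements and Section \ref{sec:lower} the lower bounds. Sections \ref{sec:table}--\ref{sec:field} develop the three parts of the main construction: a look-up table, a tiling of the cube, and a vector field on the tiling. The theorems are proved in Section \ref{sec:proofs}. Section \ref{sec:conclusion} describes what is left open.

\section{Statement of main results}\label{sec:main}

Let $d\geq2$ and $Q=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $|\cdot|_\infty$ for the maximum norm, and $\one=(1,\ldots,1)$. The letter $C$ denotes constants which depend only on $d$ and, where it occurs, on $\kappa$.

\begin{definition}
The class $\A_\Lambda$ consists of all $f:\R^d\to\R^d$ with $|f(0)|\leq\Lambda$ and $\Lip f\leq\Lambda$. We let $\Phi^{(N)}_f=(\id+f/N)^N$ be the map $x_0\mapsto x_N$ in \eqref{resnet}, and we let $\Phi_f^{(\infty)}$ be the time-one map of \eqref{node}.
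\end{definition}

\begin{definition}
A \emph{learning problem} consists of a Borel probability measure $\mu$ on $Q$ and a map $F:Q\to Q$ with $\Lip F\leq2$. Its risk and its \emph{optimal risk} at depth $N\leq\infty$ are
\[
\Risk^{(N)}(f)=\int_Q|\Phi^{(N)}_f-F|^2\,d\mu,\qquad \Risk_*^{(N)}(\Lambda)=\inf_{f\in\A_\Lambda}\Risk^{(N)}(f).
\]
In the \emph{tent problem} $\mu$ is Lebesgue measure and $F_i(x)=1-|2x_i-1|$ for $i=1,\ldots,d$.
\end{definition}

In dimension at least three all deep networks have the same rate.

\begin{theorem}\label{thm:space}
Let $d\geq3$. There is a constant $C$ such that, if $\Lambda\geq C$ and $C\Lambda\leq N\leq\infty$, then every learning problem satisfies
\[
\Risk_*^{(N)}(\Lambda)\leq C\Lambda^{-(d+1)},
\]
and the tent problem satisfies $\Risk_*^{(N)}(\Lambda)\geq C^{-1}\Lambda^{-(d+1)}$.
\end{theorem}

In the plane there are two regimes.

\begin{theorem}\label{thm:plane}
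Let $d=2$ and $\kappa\in(0,1)$. There is a constant $C$ such that the following holds for $\Lambda\geq C$.
\begin{enumerate}
\item[(i)] If $C\Lambda\leq N\leq\exp(\Lambda^{1-\kappa})$, then $\Risk_*^{(N)}(\Lambda)\leq C\Lambda^{-3}$ for every learning problem, and $\Risk_*^{(N)}(\Lambda)\geq C^{-1}\Lambda^{-3}$ for the tent problem.
\item[(ii)] If $e^{2\Lambda}\leq N\leq\infty$, then $\Risk_*^{(N)}(\Lambda)\leq C\Lambda^{-1}$ for every learning problem, and $\Risk_*^{(N)}(\Lambda)\geq C^{-1}\Lambda^{-1}(\log\Lambda)^{-5}$ for the tent problem.
\end{enumerate}
\end{theorem}

Gr\"onwall's lemma gives convergence at rate $1/N$ with a constant that is exponential in $\Lambda$. It follows from Theorem \ref{thm:plane} that this loss is essentially unavoidable, even if only the optimal values are compared.

\begin{corollary}\label{cor:constant}
For the tent problem in the plane, as $\Lambda\to\infty$,
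\[
\sup_{N<\infty}N\,\bigl|\Risk_*^{(N)}(\Lambda)-\Risk_*^{(\infty)}(\Lambda)\bigr|=\exp\bigl(\Lambda^{1+o(1)}\bigr).
\]
\end{corollary}

The last theorem is much simpler. We include it to show that the polynomial rates require depth, weight sharing and the absence of augmentation together.

\begin{theorem}\label{thm:compare}
There is a constant $C$ such that the following holds for every learning problem and $\Lambda\geq C$.
\begin{enumerate}
\item[(i)] If $N\leq\Lambda/C$, then $\Risk_*^{(N)}(\Lambda)=0$.
\item[(ii)] There is a field $f(t,x)$, bounded by $\Lambda$ and $\Lambda$-Lipschitz in $(t,x)$, whose time-one map has risk at most $Ce^{-\Lambda/C}$.
\item[(iii)] For every $\Lambda\leq N\leq\infty$, risk at most $Ce^{-\Lambda/C}$ is attained by a block of class $\A_\Lambda$ on $\R^{d+1}$, with input $(x,0)$ and with the first $d$ coordinates as output.
\end{enumerate}
\end{theorem}

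\begin{remark}
The lower bounds hold for every $f\in\A_\Lambda$, and hence for every architecture and training algorithm that stays in this class. They apply in particular to the truncated stochastic gradient descent of \cite{AN}, at all training times, with $\Lambda$ determined by the truncation radius.

The upper bounds in Theorems \ref{thm:space} and \ref{thm:plane} remain true if $f$ is required to be a ReLU network. Indeed, the fields we construct have compact support. Their piecewise linear interpolants on fine regular triangulations converge uniformly, increase the Lipschitz constant by at most a factor $C$, and are ReLU networks \cite[Theorem 2.1]{ABMM}.
\end{remark}

\section{ResNets and the Neural ODE: lower bounds}\label{sec:lower}

We first record two elementary ways of passing between \eqref{resnet} and \eqref{node}.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(a)] If $f\in\A_\Lambda$, then $|\Phi_f^{(N)}-\Phi_f^{(\infty)}|\leq C\Lambda^2e^\Lambda/N$ on $Q$.
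\item[(b)] Let $u(t,x)$ be continuous, bounded by $M$, $M$-Lipschitz in $x$ and $1/N$-periodic in $t$, where $N\geq M$. Then its time-one map equals $\Phi_f^{(N)}$ for some $f\in\A_{2M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along the exact solution $|\dot x(t)|\leq C\Lambda e^{\Lambda t}$. The local error in step $i$ is therefore at most $C\Lambda^2e^{\Lambda i/N}N^{-2}$, and the remaining steps multiply it by at most $e^{\Lambda(1-i/N)}$.

(b) Let $g$ be the flow map from time $0$ to time $1/N$. The time-one map is $g^N$. Moreover $|g-\id|\leq M/N$ and $\Lip(g-\id)\leq e^{M/N}-1\leq2M/N$. Take $f=N(g-\id)$.
\end{proof}

In the rest of the section we consider the tent problem, with $\Lambda\geq C$, $f\in\A_\Lambda$ and $C\Lambda\leq N\leq\infty$. We write $\Phi=\Phi_f^{(N)}$ and $E=|\Phi-F|$, and $\|\cdot\|$ is the norm of $L^2(Q)$. Note that $F$ preserves Lebesgue measure. It also doubles distances on each of the $2^d$ dyadic cubes $Q_j$ of side $1/2$.

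\begin{lemma}\label{lem:slow}
We have $\|f\|\leq C\Lambda\|E\|$.
\end{lemma}

\begin{proof}
Let $a=a(d)>0$ be small. Choose $t\in[a/(2\Lambda),a/\Lambda]$, with $tN$ an integer if $N<\infty$. Let $G$ be $(\id+f/N)^{tN}$, or the time-$t$ map if $N=\infty$, and put $v=G-\id$. Gr\"onwall's lemma, in discrete or continuous form, gives
\begin{equation}\label{eq:v}
\Lip v\leq2a,\qquad |v(x)-tf(x)|\leq2at|f(x)|.
\end{equation}
In particular $|v|\leq Ca$ on $Q$ and $\Lip G^{-1}\leq2$. Since $G$ commutes with $\Phi$,
\[
\Phi(G(x))-\Phi(x)=v(\Phi(x)).
\]
Let $\Omega$ be the set of $x\in Q$ such that $x$ and $G(x)$ lie in a common cube $Q_j$. On $\Omega$ we have
\[
2|v(x)|=|F(G(x))-F(x)|\leq|v(F(x))|+2E(x)+E(G(x)).
\]
As $F$ preserves the measure, this yields
\begin{equation}\label{eq:coercive}
2\|v\|_{L^2(\Omega)}\leq\|v\|+C\|E\|.
\end{equation}

A point $x\in Q_j\setminus\Omega$ lies within distance $|v(x)|$ of some face of $Q_j$. Fix a face and a segment $J\subset Q_j$ of length $1/2$ normal to it. Let $b\leq Ca$ be the value of $|v|$ at the foot of $J$. A point of $J$ at height $s\leq|v|$ has $s\leq2b$ and $|v|\leq2b$, so such points contribute at most $8b^3$ to $\int_J|v|^2$. On the other hand $|v|\geq b/2$ up to height $\min\{b/(4a),1/2\}$, so $\int_J|v|^2\geq b^3/(Ca)$. Integrating over the segments and summing over the faces, we get
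\[
\int_{Q\setminus\Omega}|v|^2\leq Ca\|v\|^2 .
\]
For small $a$ it follows that $\|v\|_{L^2(\Omega)}\geq\frac34\|v\|$. Then \eqref{eq:coercive} gives $\|v\|\leq C\|E\|$, and \eqref{eq:v} completes the proof.
\end{proof}

\begin{lemma}\label{lem:tube}
We have $\|E\|^2\geq C^{-1}\Lambda^{-(d+1)}$.
\end{lemma}

\begin{proof}
We may assume that $\|E\|$ is less than a small constant. Then some $x$ within distance $1/20$ of the center of $Q$ has $E(x)\leq1/20$. As $F$ maps the center to $\one$, we have $|\Phi(x)-x|\geq1/2$. The function $M(r)=\max_{|y-x|=r}|f(y)|$ is $\Lambda$-Lipschitz, and
\[
\int_{1/8}^{1/4}\frac{dr}{M(r)}\leq2.
\]
For $N=\infty$ this holds because the distance $r$ from $x$ grows at rate at most $M(r)$ along the orbit. For finite $N$, a step that starts at distance $r$ changes the distance by at most $M(r)/N$. Since $M\geq M(r)/2$ on the interval it covers, each step accounts for at most $2/N$ of the integral.

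Hence $M\geq1/32$ on a subset of $[1/8,1/4]$ of length at least $1/16$. On each of the corresponding spheres, $|f|\geq1/64$ on a cap of radius $1/(64\Lambda)$. Thus $\|f\|^2\geq C^{-1}\Lambda^{1-d}$, and we apply Lemma \ref{lem:slow}.
\end{proof}

For planar flows we need a separator theorem. A \emph{string graph} is the intersection graph of finitely many curves in the plane. Intersection graphs of finitely many path-connected planar sets are string graphs: choose a common point for each intersecting pair, and replace each set by a curve in it through its chosen points.

\begin{lemma}[{\cite[Theorem 1]{Mat}}]\label{lem:separator}
The vertex set of a string graph with $n$ vertices and $m\geq2$ edges can be partitioned into $\mathcal V_1,\mathcal V_2,\mathcal S$ so that $\#\mathcal V_i\leq2n/3$, no edge joins $\mathcal V_1$ to $\mathcal V_2$, and $\#\mathcal S\leq C\sqrt m\log m$.
\end{lemma}

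\begin{lemma}\label{lem:planar}
If $d=2$ and $N=\infty$, then $\|E\|^2\geq C^{-1}\Lambda^{-1}(\log\Lambda)^{-5}$.
\end{lemma}

\begin{proof}
Divide $Q$ into closed squares of side $\delta=2^{-k}$. Call a square $I$ \emph{good} if $E\leq\delta$ and $|f|\leq\Lambda\delta$ on a subset of $I$ of positive measure. By Lemma \ref{lem:slow} the other squares have total area at most $C\|E\|^2\delta^{-2}$. Orbits have measure zero, so we can choose a point $x_I$ in each of these subsets with the $x_I$ on distinct orbits. Let $K_I$ be the union of the concentric square $5I$ and the orbit arc from $x_I$ to $\Phi(x_I)$. Consider the intersection graph of the sets $K_I$.

If $J$ is good, then $|f|\leq C\Lambda\delta$ on $7J$. An orbit that meets $5J$ during the time interval $[0,1]$ thus spends time at least $1/(C\Lambda)$ in $7J$ during $[0,2]$. The squares $7J$ have bounded overlap, so each arc meets at most $C\Lambda$ of the squares $5J$. As the arcs are disjoint, the graph has at most $C\Lambda\delta^{-2}$ edges.

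Apply Lemma \ref{lem:separator}. Let $A$ be the union of the squares in $\mathcal V_1$. Let $Z$ be the union of the squares that are in $\mathcal S$ or are not good. Then
\begin{equation}\label{eq:Z}
|Z|\leq C\|E\|^2\delta^{-2}+C\delta\sqrt\Lambda\log(\Lambda/\delta).
\end{equation}
We claim that $|Z|\geq1/(12k)$. We may assume $|Z|\leq1/12$, and then $1/4\leq|A|\leq2/3$. If $I\in\mathcal V_1$ and $J\subset F(I)$ is good, then $\Phi(x_I)\in5J$, so $J\notin\mathcal V_2$. Hence $|A\setminus F^{-1}A|\leq|F^{-1}Z|=|Z|$. Since $F^k$ maps each square affinely onto $Q$,
\[
\tfrac3{16}\leq|A|(1-|A|)=|A\setminus F^{-k}A|\leq k\,|A\setminus F^{-1}A|\leq k|Z|.
\]
This proves the claim. Now take $\delta$ comparable to a small constant times $\Lambda^{-1/2}(\log\Lambda)^{-2}$. The last term in \eqref{eq:Z} is then at most $1/(24k)$, and so $\|E\|^2\geq\delta^2/(Ck)$.
\end{proof}

\section{Look-up tables computed by flows}\label{sec:table}

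In this section we show that six flows, run one after another, evaluate any function on a lattice of mesh $\eps$ in time $O(\log(1/\eps))$.

Let $2\leq k\leq d$, let $\eps>0$ be small, and put $S=2(k+4)\log(1/\eps)$. Let $\saw_\eps$ be the $\eps$-periodic triangular wave with slopes $\pm1$ which equals the identity on $[-\eps/4,\eps/4]$. Given an \emph{offset} $o\in\R^k$, we call $y\in\R^k$ \emph{safe} if each $y_i$ has distance at least $\eps^2$ from $o_i+\eps(\Z+\frac12)$. In that case $q(y)$ denotes the nearest point of $o+\eps\Z^k$. A \emph{random offset} is chosen uniformly from a sufficiently fine finite grid in $[0,\eps)^k$. Any given $y$ is then safe with probability at least $1-C\eps$.

\begin{lemma}\label{lem:table}
For every map $G:o+\eps\Z^k\to[-1,1]^k$ there are $C$-Lipschitz fields $V_1,\ldots,V_6$ on $\R^k$, bounded by $C$ on $[-3,3]^k$, with the following property. Start from a safe point $y\in[-1,1]^k$. Follow $V_1$ and $V_2$ for time at least $S/2$ each, and then $V_3,\ldots,V_6$ for time $S$ each. The resulting path stays in $[-2,2]^k$ and ends within $C\eps$ of $G(q(y))$.

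If $k=2$ and $G$ is a scalar function of $q_1$ alone, we can instead arrange that the conclusion holds for the first coordinate and all safe $y\in[-1,1]\times\R$. In this variant the fields are $\eps$-periodic in $y_2$, the second components of $V_1,V_2$ are bounded by $\eps$, and those of $V_3,\ldots,V_6$ vanish.
\end{lemma}

\begin{proof}
At most $(3/\eps)^k$ lattice points $q$ are relevant. Put $\nu=\eps^{k+2}$. We can choose, one at a time, numbers $t_q$ with $|t_q-G_1(q)|\leq\eps$ which differ from each other by at least $\nu$. Let $c$ be a $C$-Lipschitz function with $|c|\leq\eps/8$ and $c(y)=\eps t_q/16$ for $|y-q|_\infty\leq\eps/4$. For $j\geq2$ let $\gamma_j:\R\to[-\nu,\nu]$ be $2$-Lipschitz with $\gamma_j(t_q)=\nu G_j(q)$. The fields are as follows, with all components not shown equal to zero:
\begin{align*}
V_1:&\quad \dot y_i=-\saw_\eps(y_i-o_i),\quad i=1,\ldots,k,\\
V_2:&\quad \dot y_k=-\saw_\eps(y_k-o_k)+c(y),\\
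V_3:&\quad \dot y_1=-y_1+\saw_\eps(y_k-o_k),\\
V_4:&\quad \dot y_1=S^{-1}\log(16/\eps)\,y_1,\\
V_5:&\quad \dot y_j=-y_j+\gamma_j(y_1),\quad j\geq2,\\
V_6:&\quad \dot y_j=S^{-1}\log(1/\nu)\,y_j,\quad j\geq2.
\end{align*}
Let $q=q(y)$ and $\vartheta=e^{-S/2}=\eps^{k+4}$. Under $V_1$ each coordinate comes within $\eps/4$ of $q_i$ in time at most $\log(1/(4\eps))$ and then converges at unit rate. So after this phase $|y-q|_\infty\leq\vartheta$. During the second phase $y$ stays in the cube where $c$ is constant, and it ends with $y_k-q_k=\eps t_q/16+O(\vartheta)$. The third phase gives $y_1=\eps t_q/16+O(\vartheta)$, and the fourth gives $y_1=t_q+O(\vartheta/\eps)$. The fifth gives $y_j=\nu G_j(q)+O(\vartheta/\eps)$, and the sixth gives $y_j=G_j(q)+O(\eps)$. Each coordinate is monotone in each phase, so the path stays in $[-2,2]^k$.

For the variant, let $t_q$ and $c$ depend on the first coordinate only, and put $V_5=V_6=0$.
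\end{proof}

To switch between the phases we fix smooth functions $\beta_1,\ldots,\beta_6\geq0$ with integral one. Their supports are disjoint and lie in this order in $(1/4,3/4)$.

\section{A transport network in the cube}\label{sec:tiling}

Fix $\kappa\in(0,1)$ and let $T$ be large. In this and the next section
\begin{equation}\label{eq:parameters}
\lambda=T^{1-\kappa/2},\qquad\eta=e^{-\lambda},\qquad T^{-(d+1)/2}\leq\delta<2T^{-(d+1)/2},
\end{equation}
where $\delta$ is a power of two. The number $T$ will be comparable to $\Lambda$, and $\delta$ is the accuracy we aim for. Note that $\eta$ is smaller than any fixed power of $\delta$ when $T$ is large.

Divide $D=[-1,3]^d$ into grid cubes of side $\delta$. A \emph{bundle} is a closed box which, up to a translation and a permutation of the coordinates, is $[0,L]\times[-w,w]^{d-1}$ with $L\geq w\geq\delta$. It splits into $2^{d-1}$ \emph{pipes} $P$ of length $L_P=L$ and width $w_P=w$, which we require to be unions of grid cubes. Each pipe is oriented from a \emph{rear} to a \emph{front} face.

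We will choose pairwise disjoint bundles in the interior of $D$, and we call the remaining grid cubes \emph{voxels}. Since the bundles are closed and disjoint, each of them is surrounded by voxels. Join any two voxels with a common face by an edge of length $\lambda$. For each pipe $P$ add a directed edge of length $\lambda+L_P/w_P$, from one voxel adjacent to its rear face to one voxel adjacent to its front face. These two voxels may be chosen arbitrarily.

\begin{lemma}\label{lem:tiling}
The bundles and the orientations can be chosen so that $L_P/w_P\leq T$ for all pipes,
\begin{equation}\label{eq:budget}
\sum_P|P|\,w_P^2\leq C\delta^2,
\end{equation}
and every voxel can be reached from every other by a path of length at most $2T$.
\end{lemma}

\begin{proof}
Put $\alpha=\kappa/(2d+2)$ and $\tau(\ell)=T\ell^\alpha$. Then $\tau(\delta)\geq T^{1-\kappa/4}$, which is much larger than $\lambda$. Let $K$ and $K_1\geq8K$ be large powers of two, chosen in this order and depending only on $d$ and $\kappa$.

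\emph{Construction.} We define dyadic subcubes of $D$, called \emph{modules}, recursively, starting with $D$. A module of side $\ell\leq K_1\delta$ is filled with voxels. For a module of side $\ell>K_1\delta$, let $w$ be the least power of two with
\[
w\geq\max\{\delta,\ 8d\ell/\tau(\ell)\}.
\]
For large $T$ we have $w\leq\ell/K_1$. Cut the module into $K^d$ \emph{blocks} of side $s=\ell/K$, and let $\Sigma$ be the union of their one-dimensional edges. Repeatedly halve every closed cube of side larger than $w$ which meets $\Sigma$. For each edge not contained in the boundary of the module, take the cubes of side $w$ along that edge, omit two layers at each end, and merge the rest into a bundle. Orient at least one of its pipes in each direction. All other cubes become \emph{submodules} and are treated in the same way.

The bundles are pairwise disjoint and lie in the interiors of their modules. In particular, the grid cubes lining the boundary of any module are voxels. Also $L_P/w_P\leq\ell/w\leq T$.

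\emph{Proof of \eqref{eq:budget}.} Pipes of width $\delta$ contribute at most $|D|\delta^2$. If $w>\delta$ in a module of side $\ell$, then the pipes created there contribute at most
\[
C\ell w^{d+1}\leq C\ell^{d+2}\tau(\ell)^{-(d+1)}=C\ell^d\,T^{-(d+1)}\ell^{2-\kappa/2}.
\]
Modules of equal side have disjoint interiors. Summing first over these and then over the dyadic values of $\ell$ gives $CT^{-(d+1)}\leq C\delta^2$.

\emph{Chains in a block.} We claim that any two submodules in the same block are joined by a chain of submodules which has at most $C(d)$ members of each size, and in which consecutive members share a piece of a face.

Take the block to be $[0,s]^d$. The distance $\Delta(x)$ from $x$ to its edges, in the maximum norm, is the second largest of the numbers $\min\{x_i,s-x_i\}$. On a submodule of side $\ell'$ that does not meet $\Sigma$ we have $\ell'\leq\Delta\leq2\ell'$. On the cubes that meet $\Sigma$ we have $\Delta\leq w$. A submodule that meets $\Sigma$ is at most two steps away from one that does not; at a corner of the block this uses the second omitted layer.

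From a generic point of a submodule that does not meet $\Sigma$, follow the segment to the center of the block. Along it $\Delta$ increases affinely to $s/2$, so it avoids the cubes that meet $\Sigma$. If $\Delta\leq s/4$ at the start, then the part of the segment on which $\ell'\leq\Delta\leq2\ell'$ has length at most $C(d)\ell'$. Otherwise the segment meets only cubes of side at least $s/8$. In both cases it meets at most $C(d)$ submodules of each size. It ends in one of the $2^d$ submodules of side $s/4$ around the center, and these are connected through their faces. This proves the claim.

\emph{The diameter.} We show by induction that any two voxels in a module of side $\ell$ are joined, inside the module, by a path of length at most $\tau(\ell)$. If $\ell\leq K_1\delta$, this holds because $dK_1\lambda\leq\tau(\delta)$.

Otherwise, crossing a submodule of side $\ell'$ and stepping into an adjacent one costs at most $\tau(\ell')+\lambda\leq2\tau(\ell')$. By the claim, travel within a block costs at most $C(d,\kappa)K^{-\alpha}\tau(\ell)$. We fix $K$ so that this is at most $\tau(\ell)/4$. Every block has a vertex in the interior of the module, and two such vertices are joined by at most $dK$ interior edges. The pipes along these edges cost at most $dK\lambda+d\ell/w\leq\tau(\ell)/4$. Around each vertex on the way we cross at most $C(d)$ submodules of side $w$. Together these cost at most $C(d)KK_1^{-\alpha}\tau(\ell)$, which is at most $\tau(\ell)/4$ for large $K_1$. Adding the first block, the pipes, the vertices and the last block completes the induction. Finally $\tau(4)\leq2T$.
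\end{proof}

\section{Vector fields on the network}\label{sec:field}

We now build a bounded $C$-Lipschitz field on the tiling. Each box drains into a very small region at one of its corners, called its hub. The hub reads a destination from the position at which a point arrives, and passes the point on to the next box.

\subsection{Cells and routes}
Split each voxel into $2^d$ \emph{half-cubes} of side $\delta/2$. The half-cubes and the pipes are the \emph{cells}. For a half-cube put $L_P=w_P=\delta/2$, and for every cell put $\lambda_P=\lambda+L_P/w_P$.

Near a corner, a box coincides with an orthant. The corner is \emph{even} if this orthant has an even number of negative coordinate directions. Two orthants with the same vertex are \emph{adjacent} if they differ in exactly one direction. We give each cell $P$ an \emph{exit} corner $b_P$. The exit of a pipe is an even corner of its front face. A half-cube shares one corner with its voxel. If this corner is even, it is the exit and the half-cube is \emph{outgoing}. Otherwise the exit is the center of the voxel and the half-cube is \emph{incoming}. By parity,
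\begin{equation}\label{eq:parity}
\text{two cells with the same exit never fill adjacent orthants there.}
\end{equation}
For each pipe fix a \emph{source voxel} adjacent to its rear face. A cell $P'$ is a \emph{successor} of $P$ if it fills an orthant at $b_P$ adjacent to that of $P$; if $P'$ is a pipe, we also require that $P$ lies in its source voxel. Every cell has at most $C$ predecessors.

\begin{lemma}\label{lem:route}
Let $P$ be a cell that meets $[0,2]^d$, and let $m$ be a voxel. There is a sequence of successors $P=P_0,\ldots,P_j$ such that $P_j$ is an incoming half-cube of $m$ and $\sum_i\lambda_{P_i}\leq CT$.
\end{lemma}

\begin{proof}
The successors of an incoming half-cube are its $d$ neighbors in the voxel, and they are outgoing. Since $d\geq2$, each face of the voxel is touched by one of them. In two steps we can therefore reach an incoming half-cube of any adjacent voxel, or any pipe of which the voxel is the source. A pipe has as a successor an incoming half-cube beyond its front face. So every path in Lemma \ref{lem:tiling} can be followed at comparable cost.

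It remains to leave an outgoing half-cube. At most one bundle contains its exit. A box which fills two orthants adjacent to a given orthant also fills that orthant. Hence at least one of the $d$ adjacent orthants belongs to a half-cube, and this half-cube is incoming.
\end{proof}

If a route from $P$ to $m$ exists and $P$ is not an incoming half-cube of $m$, we let $\operatorname{next}(P,m)$ be the second cell of a cheapest route. Iterating this rule produces a cheapest route, which never repeats a cell.

\subsection{The flow in a cell}
Apply an isometry and divide lengths by $w_P$, so that $b_P=0$ and $P=[0,L]\times[0,1]^{d-1}$ with $L=L_P/w_P$. In these \emph{cell coordinates} put
\[
r(x)=\min\{1,\max_ix_i\},\qquad\rho(x)=\dist(x,\partial P),\qquad W_i(x)=\tfrac12r(x)-\min\{x_i,1\},
\]
and let $u^\circ=(\rho/r)W$. Since $\rho\leq r$ and $|W|_\infty\leq r/2$, the field $u^\circ$ is $C$-Lipschitz and vanishes on $\partial P$. Changing the unit of length does not change the Lipschitz constant of a vector field. Doing this in all cells, we obtain a bounded $C$-Lipschitz field $u^\circ$ on $\R^d$ which vanishes outside $D$. In the interior of a cell it has the same orbits as $W$.

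\begin{lemma}\label{lem:cell}
The following holds in cell coordinates.
\begin{enumerate}
\item[(a)] If $h$ is the distance to a face of $P$, then $W\cdot\nabla h\geq r/4$ wherever $h\leq r/4$.
\item[(b)] The flow of $W$ preserves $P$ and does not expand the maximum norm. Its orbits have length at most $CL$ and converge to $0$. While $x_1\geq1$ it is given by $\dot x_1=-\frac12$ and $\dot x_j=\frac12-x_j$ for $j\geq2$.
\item[(c)] Let $x(t)$ be the trajectory of $u^\circ$ from an interior point $x$. Then
\[
\rho(x(t))\geq\min\{\rho(x),r(x(t))/4\}.
\]
It reaches any level $r=r_1\in(0,r(x))$ in time at most $C(L+\log\frac1{\rho(x)}+\log\frac1{r_1})$, at a point within $r_1^2/r(x)$ of $r_1\one$ in the maximum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_i\leq r/4$, then $W_i\geq r/4$. Within distance $r/4$ of the opposite face we have $x_i\geq3/4$, so $W_i\leq-1/4$. This proves (a) and the invariance of $P$.

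The formula for $x_1\geq1$ is immediate. Once $x_1\leq1$, the flow of $W$ satisfies $\dot r=-r/2$ and $\frac d{dt}(x_i-r)=-(x_i-r)$. This gives the length bound, the convergence, and the position stated in (c). It also shows that $r$ never increases. If $x_i-x_i'=|x-x'|_\infty$, then $W_i(x)\leq W_i(x')$. For $x_i\leq1$ this holds because $r$ is $1$-Lipschitz in the maximum norm, and for $x_i>1$ it holds because $W_i(x)=-1/2$. Hence the flow is non-expanding.

Finally consider $u^\circ$. As long as $\rho/r<1/4$, part (a) gives $\dot\rho\geq\rho/4$. So $\rho/r$ reaches $1/4$ in time at most $4\log(1/\rho(x))$ and never drops below this value again. From then on the trajectory follows $W$ at no less than a quarter of its speed.
\end{proof}

\subsection{Hubs}
Near $b_P$ we use \emph{hub coordinates} $X$, obtained by an isometry and division of lengths by $\eta$, in which $b_P=0$ and $P$ is locally the positive orthant. Write
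\[
X=(2d+4-z)\one+y,\qquad z\in\R,\quad y\in\one^\perp,
\]
and identify $\one^\perp$ with $\R^{d-1}$ by an orthonormal basis. For $i=1,\ldots,d$ let $y^{(i)}=\one/d-e_i$. As $z$ increases, the line $y=y^{(i)}$ leaves the orthant at $\one-e_i$ and enters the $i$th adjacent orthant. Let $J_i$ be the part of this line between $z=2$ and that point.

Let $a=a(d)>0$ be small. Fix a Lipschitz function $\chi$ with values in $[0,1]$ which equals $1$ on $\{-1\leq z\leq3,\ |y|_\infty\leq2\}$ and on the $a$-neighborhoods of the $J_i$, and which vanishes at distance more than $a$ from these sets. Its support is the \emph{hub} of $P$. The hub lies in $P$ except for $d$ \emph{caps}. The $i$th cap lies in the $i$th adjacent orthant, within $2a$ of the common face and within $Ca$ of $\one-e_i$. By \eqref{eq:parity} different hubs are disjoint. For the same reason, a cap lying in a cell $P'$ is at distance at least $\delta/4$ from $b_{P'}$ in the original units.

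Let $k=\max\{d-1,2\}$. Each hub carries the fields $V_i$ of Lemma \ref{lem:table}, for a mesh $\eps_P$, an offset $o_P$ and a table $G_P$ to be chosen later. For $d=2$ we use the periodic variant. Write $S$ for the corresponding duration. Let $\sigma(z)$ be equal to $1/S$ on $[1/4,3/4]$, equal to $1$ outside $(0,1)$, and affine in between. Let $\psi(z,y)\in[0,1]$ be a fixed Lipschitz function which is $1$ within distance $1/10$ of $(2,0)$ and $0$ beyond distance $1/5$. For $d\geq3$ define a field $v$ by
\begin{equation}\label{eq:hub}
\dot z=\sigma(z)(1-\psi),\qquad\dot y=\sum_i\beta_i(z)V_i(y).
\end{equation}
For $d=2$ there is only one coordinate $y$, and we use $\xi=z-t/S$ as the second one:
\begin{equation}\label{eq:hub2}
(\dot y,\dot z)=\bigl(0,\sigma(z)(1-\psi)\bigr)+\sum_i\beta_i(z)V_i(y,\xi).
\end{equation}
This field is periodic in $t$ with period $\eps_PS$. We let $u=(1-\chi)u^\circ+\chi v$ in each hub, and $u=u^\circ$ elsewhere. In hub coordinates both $u^\circ$ and $v$ are bounded by $C$ and $C$-Lipschitz on the hub. Hence $u$ is bounded, supported in a fixed compact set, and $C$-Lipschitz in space, uniformly in all the choices.

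By the \emph{state} we mean $y$ if $d\geq3$, and $(y,\xi)$ if $d=2$. For $1/4\leq z\leq3/4$ the state follows $V_1,\ldots,V_6$ in turn, each for the time $\int\beta_i(z(t))\,dt$. This time is exactly $S$, except in the first two phases for $d=2$. In those phases $\dot z=1/S+O(\eps_P)$, so the time is at least $S/2$. Lemma \ref{lem:table} therefore gives the following.

\begin{lemma}\label{lem:hub}
Suppose that a trajectory crosses $z=0$ with $|y|_\infty\leq1$, and that its state at $z=1/4$ is safe, with nearest lattice point $q$. Then it reaches $z=3/2$ within time $CS$, with $|y-G_P(q)|\leq C\eps_P$. If $G_P(q)=0$, it is stopped by the factor $1-\psi$ and stays in the hub forever.
\end{lemma}

\subsection{From one hub to the next}
From now on distances are in the original units, unless they concern $y$ or we say otherwise. A \emph{departure point} towards $P$ is a point in the hub of a predecessor of $P$ with $z=3/2$ and $|y-y^{(i)}|\leq a^2$, where $P$ fills the $i$th adjacent orthant.

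In $P$ we mark the $W$-orbits that start from the exits of the predecessors. We also mark the $W$-orbit $\Gamma_P$ that starts from the point $(L,\frac12,\ldots,\frac12)$ in cell coordinates. A point of $P$ is \emph{regular} if its distance from $\partial P$ and from all marked orbits is at least $\eta^{1/2}$. For $x\in P$ put
\[
\Theta(x)=w_P\Bigl(1+\log_+\frac{w_P}{\dist(x,\Gamma_P)}\Bigr).
\]
By Lemma \ref{lem:cell}(b), the $tw_P$-neighborhood of a marked orbit has measure at most $Ct|P|$ for $t\leq1$. Moreover, every point of a pipe $P$ is within $w_P$ of the union $U$ of the voxels. Together with \eqref{eq:budget} this gives
\begin{equation}\label{eq:integrals}
\int_D\bigl(\Theta(x)^2+\dist(x,U)^2\bigr)\,dx\leq C\delta^2,\qquad
|\{x\in D\text{ not regular}\}|\leq C\eta^{1/2}/\delta\leq\delta^2.
\end{equation}

A \emph{leg} in $P$ is a trajectory of $u$ which starts at a regular point of $P$, or at a departure point towards $P$, and which ends on reaching $z=0$ in the hub of $P$.

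\begin{lemma}\label{lem:leg}
Every leg in $P$ lasts at most $C\lambda_P$ and ends with $|y|\leq1$. It does not depend on the starting time or on the meshes, offsets and tables. A leg from a regular point stays in $P$. A leg from a departure point keeps $y$ constant until it leaves the predecessor. After that it stays in $P$, within $C\eta$ of a marked orbit.
\end{lemma}

\begin{proof}
From a departure point the trajectory moves with velocity $-\one$ in hub coordinates, and it crosses the face within $Ca^2$ of $\one-e_i$. Beyond the face, $u$ is a convex combination of $-\one$ and $u^\circ$. By Lemma \ref{lem:cell}(a), the normal component of each is at least $1/C$ times its length. So the trajectory moves in a cone, and $\chi=1$ along it up to distance $a/C$ from the face. From there on both fields have normal speed at least $a/C$. It therefore reaches distance $3a$ from the face in bounded time, having moved at most $Ca$. For small $a$ it meets no other cap on the way. It is now outside all hubs, at distance $3a\eta$ from $\partial P$ in the original units, and within $C\eta$ of the exit of the predecessor.

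From here, or from a regular point, the trajectory follows $u^\circ$. The caps in $P$ are within $2a\eta$ of $\partial P$ and at distance at least $\delta/4$ from $b_P$. By the first inequality in Lemma \ref{lem:cell}(c) it avoids them. By the rest of that statement it reaches the hub of $P$ in time $C\lambda_P$, with $|y|\leq C\eta^{1/2}$. For $z\leq0$ the line $y=0$ is invariant under both $u^\circ$ and $v$, and on it $\dot z\geq1/C$. So the trajectory reaches $z=0$ in bounded additional time, still with $|y|\leq C\eta^{1/2}$.

The leg has not entered the part $0<z<1$ of any hub, which is the only place where $u$ depends on $t$ or on our choices. The last assertion follows from the non-expansion in Lemma \ref{lem:cell}(b), since the hub of $P$ is within $C\eta$ of $b_P$.
\end{proof}

Assign to the voxels $m$ \emph{addresses} $y_m\in\R^{d-1}$, with $|y_m|\leq a^2/2$ and mutual distances at least $\delta^d/C$. A \emph{packet for $m$} is a departure point with $|y-y^{(i)}-y_m|\leq\eta$. The next lemma shows that the end point of a leg reveals either the address it carries or its approximate starting point.

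\begin{lemma}\label{lem:read}
There is a constant $C_1=C_1(d,\kappa)\geq2$ such that the following holds if $\eps_P\leq e^{-C_1\lambda_P}$. Consider all legs in $P$ which start at a packet or at a regular point, and which end with $y$ in a given cube of side $\eps_P$.
\begin{enumerate}
\item[(a)] If one of them starts at a packet for $m$, then all of them do.
\item[(b)] If none of them starts at a packet, there is $x_*\in P$ such that $|x-x_*|\leq C\Theta(x)$ for all their starting points $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run two of the legs backwards for the duration of the shorter one. If $C_1$ is large, Lemma \ref{lem:leg} and Gr\"onwall's lemma show that
\begin{equation}\label{eq:near}
\text{the starting point of one leg is within $\eta^2$ of the other leg.}
\end{equation}

(a) A departure point has distance at least $\eta$ from the complement of its own cell. A regular point has distance at least $\eta^{1/2}/2$ from every leg that starts at a departure point. So \eqref{eq:near} is impossible for a packet and a regular point. For two packets, \eqref{eq:near} forces them to lie in the same hub, with values of $y$ that differ by at most $C\eta$. Hence their addresses agree.

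(b) Use cell coordinates. Choose a starting point $x_*$ whose first coordinate is within $1$ of the supremum over all starting points. Let $x$ be another starting point and put $s=(x_*)_1-x_1\geq-1$. We need only consider $s>2$. Along the leg from $x$ the first coordinate never exceeds $\max\{x_1,1\}$. So by \eqref{eq:near} the point $x$ is within $\eta^2/w_P$ of a point $x'$ on the leg from $x_*$, and $x_1'\leq x_1+1$.

When the first coordinate on that leg has decreased to $x_1+1$, its distance from $\Gamma_P$ is at most $Ce^{-2(s-1)}$, by Lemma \ref{lem:cell}(b). By non-expansion,
\[
\dist(x,\Gamma_P)\leq Ce^{-2s}+C\eta/w_P.
\]
Since $x$ is regular, the last term can be absorbed on the left. Thus $s\leq C+\frac12\log_+(1/\dist(x,\Gamma_P))$, which is the claim.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We extend $F$ to $\R^d$ by composing it with the nearest point projection onto $Q$.

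\subsection{Proof of Theorem \ref{thm:space} and Theorem \ref{thm:plane}(i)}
The lower bounds are given by Lemma \ref{lem:tube}. For the upper bounds we use the field $u$ of Section \ref{sec:field}, with $\kappa=1/2$ if $d\geq3$.

\emph{Translating the problem.} Let $x\sim\mu$ and let $\omega$ be independent and uniform on $Q$. Both $x+\omega$ and $F(x)+\omega$ have densities bounded by $1$ and supported in $[0,2]^d$. By \eqref{eq:integrals} we can fix $\omega$ such that, after translating inputs and outputs by $\omega$,
\begin{equation}\label{eq:shift}
\int\bigl(\Theta(x)^2+\dist(F(x),U)^2\bigr)\,d\mu+\mu(\{x\text{ not regular}\})\leq C\delta^2.
\end{equation}
It suffices to treat the translated problem, since translating a field changes neither its supremum nor its Lipschitz constant.

\emph{The tables.} Let $\eps_P\in[\frac14e^{-C_1\lambda_P},e^{-C_1\lambda_P}]$, and let the $o_P$ be independent random offsets. For a lattice point $q$ of the hub of $P$, apply Lemma \ref{lem:read} to the cube of side $\eps_P$ centered at $q$, or at $q_1$ if $d=2$. In case (a) let $m(q)=m$. In case (b) let $m(q)$ be a voxel nearest to $F(x_*)$. If $\operatorname{next}(P,m(q))$ is defined and fills the $i$th adjacent orthant, put
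\[
G_P(q)=y^{(i)}+y_{m(q)}.
\]
Otherwise put $G_P(q)=0$.

\emph{The error.} Let $x\in[0,2]^d$ be regular, and suppose that its trajectory is safe at every hub it visits. Its first hub assigns to it a voxel $m$ nearest to $F(x_*)$, where $|x-x_*|\leq C\Theta(x)$. Since $C\eps_P\leq\eta$, Lemmas \ref{lem:hub}, \ref{lem:leg} and \ref{lem:read}(a) show that it is passed along a cheapest route as a packet for $m$. It finally stops in a hub at the center of $m$. Each cell on the route takes time at most $C\lambda_P$. By Lemma \ref{lem:route} it has arrived by a time $T'=CT$, which does not depend on $x$ or on the choice of meshes and offsets. If $\Phi$ denotes the flow map of $u$ from time $0$ to time $T'$, then
\[
|\Phi(x)-F(x)|\leq C\delta+\dist(F(x),U)+2|F(x)-F(x_*)|\leq C\bigl(\delta+\dist(F(x),U)+\Theta(x)\bigr).
\]

The route visits at most $CT$ hubs, each only once. The state on entering a hub depends only on the offsets of earlier hubs. So the probability of ever being unsafe is at most $CT\eta\leq\delta^2$. On this event, and at irregular points, the error is at most $C$ because $u$ is supported in a fixed compact set. By \eqref{eq:shift} the expected risk is at most $C\delta^2$. We fix offsets for which
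\[
\int|\Phi-F|^2\,d\mu\leq C\delta^2\leq CT^{-(d+1)}.
\]

\emph{Rescaling.} The map $\Phi$ is the time-one map of $T'u(T't,x)$, a field which is bounded by $CT$ and is $CT$-Lipschitz. Take $T=\Lambda/C$ with $C$ large. For $d\geq3$ the field is autonomous. This settles $N=\infty$, and Lemma \ref{lem:transfer}(b) settles finite $N$.

For $d=2$ we have $N\leq\exp(\Lambda^{1-\kappa})\leq e^\lambda$ when $\Lambda$ is large. The period $\eps_PS$ in \eqref{eq:hub2} is at most $e^{-\lambda}\leq T'/N$. It varies continuously by more than a factor $2$ over the allowed range of $\eps_P$. We can therefore choose each $\eps_P$, before choosing the offsets, so that $T'/N$ is an integer multiple of the period. The rescaled field is then $1/N$-periodic, and Lemma \ref{lem:transfer}(b) applies. \qed

\subsection{Proof of Theorem \ref{thm:plane}(ii)}
The lower bound follows from Lemmas \ref{lem:planar} and \ref{lem:transfer}(a). By Lemma \ref{lem:transfer}(b) it suffices to prove the upper bound with a bounded autonomous field. Since orbits cannot cross, we send all points around one closed track and control only their timing.

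\emph{The track.} Let $\delta>0$ be small. Cover a fixed large rectangle by horizontal lanes of width $\delta$, traversed in alternating directions. Join them by scaled copies of one smooth U-turn, and close the track with a return lane. This gives a smooth map
\[
\Psi:(\R/M\Z)\times[-1,1]\to\R^2
\]
which is injective in the interior. The first and second derivatives of $\delta^{-1}\Psi$, and the inverse of its first derivative, are bounded by $C$. We can arrange that $\Psi([0,n]\times[-1,1])\supset[0,2]^2$, where $\delta^{-2}\leq n\leq C\delta^{-2}$ and $5n\leq M\leq Cn$.

Consider a field in the coordinates $(z,y)$ which is bounded by $C$, is $C$-Lipschitz, and vanishes for $y=\pm1$. Its push-forward, extended by zero, is $C$-Lipschitz on $\R^2$ and is bounded by $C\delta$. With $\zeta=\log(1/|y|)$ we take
\[
(\dot z,\dot y)=\min\{1,2(1-|y|)\}\,\bigl(A(z,y),\,-yB(z,\zeta)\bigr).
\]
This is such a field if $A$ and $B$ are bounded by $C$ and $C$-Lipschitz in the variables shown. We put $A=1$ and $B=0$, except as specified in the four zones below. Where $A=1$ we have $d\zeta/dz=B$. Let a trajectory start at $x=\Psi(z_0,y_0)$ with $0\leq z_0\leq n$, and put
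\[
Y=1+\log\frac1{|y_0|}+\log\frac1{1-|y_0|}.
\]

\emph{Zone 1} records the starting point. On $[-1,n+3]$ let $B$ be the piecewise affine function of $z$ which is $1$ on $[0,n+2]$ and $0$ at the end points. The trajectory leaves this zone with
\[
\zeta=n+\tfrac52-z_0+\log(1/|y_0|).
\]
Call $x$ \emph{exceptional} if $|y_0|<e^{-n}$, if $|y_0|=1$, or if this value is within $e^{-n/2}$ of $\Z+\frac12$. Otherwise let $j\in[2,3n]$ be the nearest integer. Then $s_j=n-j$ satisfies $|z_0-s_j|\leq CY$. The trajectory reaches $|y|\leq1/2$ within time $CY$, and from then on the first factor in the field equals $1$.

\emph{Zone 2} rounds. On $[n+3,2n+5]$ let $B=-\phi(z)\saw_1(\zeta)$, where $\phi$ is piecewise affine, equals $1$ on $[n+4,2n+4]$ and vanishes at the end points. Afterwards $|\zeta-j|\leq e^{-n/2}$.

\emph{Zone 3} spreads the orbits out. On $[2n+5,4n]$ let $R(z)$ decrease smoothly from $n$ to $1$, with $|R'|,|R''|\leq1$ and with $R'=0$ at the end points. Put $B=R'\min\{3,(\zeta-1)_+/R\}$. Then $(\zeta-1)/R$ is constant along the trajectory. Afterwards $|\zeta-1-(j-1)/n|\leq1/(4n)$, so different values of $j$ give values of $|y|$ that are at least $1/(Cn)$ apart.

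\emph{Zone 4} delays. Choose $t_j\in[0,n]$ such that $\Psi(t_j,0)$ is within $C\delta$ of $F(\Psi(s_j,0))$, and put
\[
\theta_j=(3n+s_j-t_j)/n\in[0,4].
\]
Let $\theta(y)\in[0,4]$ be a $Cn$-Lipschitz function equal to $\theta_j$ on the two intervals of $y$ that belong to $j$. On $[4n,4n+3]$ put
\[
A=\frac{\sigma(z)}{1+\beta(z)\theta(y)}.
\]
Here $\sigma$ is piecewise affine, equals $1/n$ on $[4n+1,4n+2]$ and equals $1$ at the end points, and $\beta\geq0$ is a fixed smooth bump of integral one supported in $[4n+1,4n+2]$. Since $\sigma=1/n$ where $\beta\neq0$, the function $A$ is $C$-Lipschitz. The time needed to cross the zone is $n\theta_j$ plus a number that does not depend on the trajectory.

Consequently the trajectory reaches $z=M+t_j$, on its second lap, at time
\[
T_1+n\theta_j+t_j-z_0+O(Y)=T_1+3n+O(Y),
\]
where $T_1\leq Cn$ does not depend on $x$. Its speed in the plane is at most $C\delta$, and $|x-\Psi(s_j,0)|\leq C\delta Y$. At time $T_1+3n$ it is therefore within $C\delta Y$ of $F(x)$.

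As before, we first translate the problem by a uniform $\omega\in Q$. The density of $(z_0,y_0)$ is then at most $C/n$. So $Y^2$ has mean at most $C$, and exceptional points have probability at most $Ce^{-n/2}$. For a suitable $\omega$ the risk is thus at most $C\delta^2$. After rescaling time the field is bounded by $Cn$ and is $Cn$-Lipschitz. Taking $\delta=C\Lambda^{-1/2}$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:constant}}
Taking $f=0$ shows that all optimal risks are at most $2$. By Lemma \ref{lem:transfer}(a) the supremum is therefore at most $C\Lambda^2e^\Lambda$. For $N=\lfloor\exp(\Lambda^{1-\kappa})\rfloor$ and large $\Lambda$, Theorem \ref{thm:plane} shows that the two optimal risks differ by at least $\Lambda^{-2}$. Since $\kappa$ is arbitrary, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:compare}}
(i) List the numbers $0,\ldots,N-1$ in the order $0,2,4,\ldots,5,3,1$, and multiply them by $2e_1$ to obtain points $a_0,\ldots,a_{N-1}$. For $x\in Q$ put $v(x+a_j)=a_{j+1}-a_j$ if $j<N-1$, and put $v(x+a_{N-1})=F(x)-x-a_{N-1}$. The cubes $Q+a_j$ are at distance at least $1$ from each other and $|v|\leq C$. So $v$ extends to a $C$-Lipschitz field. Then $f=Nv\in\A_{CN}$, and $\Phi_f^{(N)}=F$ on $Q$.

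(ii) Apply Lemma \ref{lem:table} with $k=d$, $G=F$ and a random offset. Let $f(t,x)=S\sum_i\beta_i(t)V_i(x)$, multiplied by a cutoff which equals $1$ on $[-2,2]^d$ and is supported in $[-3,3]^d$. This field is bounded by $CS$ and is $CS$-Lipschitz in $(t,x)$. Its expected risk is at most $C\eps$. Take $\eps=e^{-\Lambda/C}$ with $C$ large.

(iii) Use the additional coordinate as the time variable in (ii), with velocity $1$, and apply Lemma \ref{lem:transfer}(b). \qed

\section{Concluding remarks}\label{sec:conclusion}

We have shown that sharing the weights turns an exponential rate of approximation into a polynomial one, and we have identified the exponent in every dimension $d\geq2$. For $d\geq3$ the Neural ODE has the same worst-case rate as all deep ResNets. In the plane it does not, and networks of depth polynomial in $\Lambda$ are far better than their limit.

This is the pattern seen in the experiments of \cite{AN}: depth hurts in the plane, and the effect disappears after augmentation. Those experiments concern classification with a final softmax layer, however, while our theorems concern regression of the whole state. The lower bounds do not cover a trained output layer. Nor do we claim that stochastic gradient descent finds the networks constructed here, or that their width is moderate.

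Some quantitative questions remain. The two bounds in Theorem \ref{thm:plane}(ii) differ by a power of $\log\Lambda$. We have also not described the transitions between the regimes, which take place for $N$ comparable to $\Lambda$ and, in the plane, for $\log N=\Lambda^{1+o(1)}$.

\end{document}
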